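# Perfect sampling from fewer pairwise comparisons than items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect sampler observes noisy comparisons between random pairs of $n$ items and returns an item drawn exactly from the underlying Bradley–Terry–Luce distribution. For uniformly random pairs and weights within a known constant factor of each other, the published guarantee is $\widetilde O(n^3)$ comparisons per sample. We show that the minimax expected cost of one perfect sample is $n\exp(-\Theta(\sqrt{\log n}))$, so an optimal sampler typically stops before most items have appeared. For any fixed $\delta>0$, the minimax cost of $m\ge n^\delta$ perfect samples is $\Theta(m+n\log n)$. We also determine the intermediate regime and the cost of approximate sampling, up to constants in the exponent. No other distribution of pairs improves these rates. For an arbitrary distribution of pairs with Fiedler eigenvalue $\lambda$, the amortized cost per sample is $1/(n\lambda)$ up to a factor $\log n$.

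## 1. Introduction

Preference data usually consist of comparisons: two items are shown and one is chosen. In the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959), there is an unknown distribution $p$ on $n$ items, and $x$ beats $y$ with probability $p(x)/(p(x)+p(y))$. Most of the theory concerns the estimation of $p$. A generative task only requires draws from $p$, that is, the choices that would be made if all items were shown together.

### 1.1 Perfect sampling from comparisons

A *perfect sampler* reads a stream of comparisons, with no control over the pairs. It then stops and outputs items that are independent and have law exactly $p$. Its cost is the expected number of comparisons read.

One might expect this to be at least as hard as learning $p$. Learning takes $\Omega(n)$ comparisons, since $n/4$ comparisons leave half of the items unseen, and a perfect sampler must give the right probability to every item. We show that perfect sampling is nevertheless cheaper than learning when the weights have bounded range.

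### 1.2 Literature review

**Closely related works.** Fotakis, Kalavasis and Tzamos (2022) introduced the problem. They assume that any two items which can be compared have weights within a factor $\phi$. Their sampler learns $p$, reweights a Markov chain with the estimate, and applies coupling from the past (Propp and Wilson, 1996). It uses $\widetilde O(n^2/\lambda)$ comparisons, where $\lambda$ is the Fiedler eigenvalue of the distribution of pairs. This is $\widetilde O(n^3)$ for uniform pairs. To our knowledge, the optimal cost under their assumption has not been determined in the literature, even for uniform pairs.

**Other related works.** Estimation in the BTL model is studied by Shah et al. (2016) and Negahban et al. (2017), and on general graphs by Han et al. (2026) and Yang and Ma (2026). Kleinberg et al. (2026) study learning from restricted conditional samples.

A Bernoulli factory turns a coin of unknown bias into a coin whose bias is a given function of it (Asmussen et al., 1992; Keane and O'Brien, 1994). We use the factories of Nacu and Peres (2005) and Huber (2016). Dughmi et al. (2017) combine factories with rejection sampling when the weight of an item is a known function of its own coin. In our problem this function depends on all the other unknown weights.

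Our upper bounds also use the following ideas:

- a fixed-point iteration like that of Chatterjee et al. (2011) for the $\beta$-model;
- Monte Carlo matrix inversion (Forsythe and Leibler, 1950), branching representations of nonlinear equations (McKean, 1975), and random truncation of series (Rhee and Glynn, 2015);
- the generalized birthday problem (Klamkin and Newman, 1967);
- a rare, expensive correction that makes an approximate sampler exact (Göbel et al., 2024).

Our lower bound hides random signed perturbations from the sampler, as Achdou et al. (2018) do for adaptive rejection sampling. The perturbations are chosen by moment matching (Lepski et al., 1999; Raskhodnikova et al., 2009).

### 1.3 Our contributions

Suppose that all weights are within a known constant factor $\phi$ of each other. For uniform pairs, this is the ratio assumption of Fotakis et al. We introduce Win-Rate Rejection Sampling (WRRS) and prove the following.

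- **Perfect sampling.** For uniform pairs, the minimax cost of $m$ samples is of order
$$m+\ell\, n^{1-\Theta(1/\ell)},\qquad \ell=\max\big\{\sqrt{\log n},\ \log\min(m,n)\big\}.$$
- **Approximate sampling.** One sample with total variation error $\varepsilon$ requires a budget of order $\log(1/\varepsilon)\,n^{1-\Theta(1/\log(1/\varepsilon))}$.
- **Other distributions of pairs.** Both lower bounds hold for every distribution of pairs. For every connected one and $m\ge n\log n$, the minimax cost is $m/(n\lambda)$ up to a factor $O(\log n)$.

Section 2 defines the problem. Section 3 presents the algorithms and their guarantees, and Section 4 the lower bounds. Section 5 discusses the scope of the results. Complete proofs are in the appendices.

## 2. Setting

Let $\theta\in\mathbb R^n$ be unknown, $p_\theta(x)\propto e^{\theta(x)}$, and $\sigma(t)=1/(1+e^{-t})$. We write $\mathbb E_y$ for the average over a uniform $y\in[n]$, and $\operatorname{osc}f=\max f-\min f$.

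### 2.1 Description of the problem

A *design* is a known distribution $Q$ on pairs of distinct items whose support is a connected graph. The uniform design is denoted by $U$. Comparisons are i.i.d.: a pair $\{x,y\}\sim Q$ is revealed together with its winner, which is $x$ with probability $\sigma(\theta(x)-\theta(y))$.

Put $d_x=\sum_yQ(x,y)$. Let $\lambda$ be the second smallest eigenvalue of the Laplacian with edge weights $Q(x,y)$. Its trace is $2$, and testing it on a centered coordinate vector gives $\lambda\le nd_x/(n-1)$. Hence
$$\lambda\le \frac2{n-1},\qquad d_x\ge\frac\lambda2 .\tag{1}$$

**Definition 1 (Samplers).** Let $\Theta_n\subset\mathbb R^n$.

- A *perfect $m$-sampler* is a randomized algorithm that reads an almost surely finite number $\tau$ of comparisons and outputs $(X_1,\dots,X_m)\sim p_\theta^{\otimes m}$, for every $\theta\in\Theta_n$.
- An *$\varepsilon$-sampler with budget $T$* reads at most $T$ comparisons and outputs one item whose law is within total variation $\varepsilon$ of $p_\theta$, for every $\theta\in\Theta_n$.

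In both cases the output law includes the randomness of the comparisons.

**Definition of the cost.** Let $T^*(Q,m)=\inf\sup_{\theta\in\Theta_n}\mathbb E_\theta\tau$, where the infimum is over perfect $m$-samplers. Let $T_\varepsilon(Q)$ be the smallest budget of an $\varepsilon$-sampler.

### 2.2 Assumptions

**Assumption 2.** A constant $\phi>1$ is known, and $\Theta_n=\{\theta:\operatorname{osc}\theta\le b\}$ with $b=\log\phi$.

Throughout, $c$ and $C$ are positive constants that depend only on $\phi$ and may change from line to line. We assume that $n$ exceeds such a constant.

**Remarks.** Our samplers use Assumption 2 for correctness as well as for efficiency. Some such restriction is necessary for a sublinear cost. Suppose that a sampler is exact for all $\theta\in\mathbb R^n$, and that with positive probability it outputs $x$ before some $y\ne x$ has appeared. This probability does not depend on $\theta(y)$, whereas $p_\theta(x)\to0$ as $\theta(y)\to\infty$. So an unrestricted sampler must see at least $n-1$ items.

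## 3. The WRRS Algorithm

### 3.1 Description of the algorithm

The *win rate* of an item $x$ is
$$q(x)=\mathbb E_y\,\sigma(\theta(x)-\theta(y)).$$
We first work in an idealized *win-rate model* with two operations of unit cost.

- A **draw** returns a *handle* to an independent uniform item. Two handles may refer to the same item.
- A **flip** through a handle to $x$ returns an independent Bernoulli$(q(x))$ variable.

**Proposition 3.** In the win-rate model there is an algorithm that outputs an item with law $p_\theta$ for every $\theta\in\Theta_n$. Its cost $L$, and the number $K_v$ of flips of any given item $v$, satisfy
$$\mathbb P(L>t)\le Ce^{-ct},\qquad \mathbb E\,e^{cK_v}\le1+C/n .$$

The algorithm is rejection sampling with a uniform proposal. Its acceptance coin, built in Appendix A, has bias exactly proportional to $e^{\theta(x)}$. WRRS runs this algorithm on a stream of comparisons with design $U$.

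> **Algorithm 1: Win-Rate Rejection Sampling**
>
> **Input:** $n$, $\phi$, the number $m$ of samples, and an integer $k\ge1$.
>
> **Reading a comparison.** Choose one of its two items at random as its *owner*. Record whether the owner won, and with probability $1/n$ replace this bit by a fair bit. Append the bit to the owner's queue. An item becomes *ready* when it receives its $k$-th bit.
>
> **Draw.** Suppose that $j$ distinct items have been drawn so far. With probability $j/n$, return a uniform one among them. Otherwise return the $(j+1)$-th item to become ready, reading more comparisons if necessary.
>
> **Flip.** Return the next unused bit in the item's queue, reading more comparisons if necessary.
>
> **Output:** the results of $m$ successive runs of the algorithm of Proposition 3.

### 3.2 Upper bound on the cost of WRRS

**Theorem 4.** For every $k$, WRRS is a perfect $m$-sampler. Let $\ell=\max\{\sqrt{\log n},\log\min(m,n)\}$. With $k$ a suitable multiple of $\ell$, it achieves
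$$T^*(U,m)\le C\big(m+\ell\,n^{1-c/\ell}\big).$$
For $0<\varepsilon\le1/2$, a truncated version achieves
$$T_\varepsilon(U)\le C\log(1/\varepsilon)\,n^{1-c/\log(1/\varepsilon)} .$$

**Sketch of the proof.** After about $kn^{1-1/(2k)}$ comparisons, about $\sqrt n$ items are ready. By symmetry they are uniformly random, so they can serve as draws. One run needs more than $k$ flips with probability at most $Ce^{-ck}$. Only then does it wait for new comparisons of a particular item, at a price of about $n$ each. Balancing $kn^{1-1/(2k)}$ against $ne^{-ck}$ gives $k\asymp\sqrt{\log n}$. For $m$ runs, $k$ must also exceed a multiple of $\log m$. The proof is in Appendix B.

### 3.3 Arbitrary designs

**Theorem 5.** For every design $Q$ and every $m\geq 1$,
$$T^*(Q,m)\le C\,\frac{(m+n\log n)\log n}{n\lambda}.$$

**Sketch of the proof.** A random walk that moves to the winner of each comparison involving its current item mixes after $O(\lambda^{-1}\log n)$ comparisons. It uses only a fraction of order $1/n$ of them, so many walks can share one stream. We remove the remaining bias by a correction step whose cost is a fixed power of $n$, and whose probability can be made any inverse power of $n$. The proof is in Appendix C.

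## 4. Minimax Lower Bound on the Cost

**Theorem 6.** For every design $Q$ and every $m\geq 1$, with $\ell$ as in Theorem 4,
$$T^*(Q,m)\ge\frac{4m}{n\lambda}\ge m\qquad\text{and}\qquad T^*(Q,m)\ge c\,\ell\,n^{1-C/\ell}.$$
Moreover, for $0<\varepsilon\le c$,
$$T_\varepsilon(Q)\ge c\log(1/\varepsilon)\,n^{1-C/\log(1/\varepsilon)} .$$

**Sketch of the proof.** With fewer than $ckn^{1-1/k}$ comparisons, it is unlikely that any item of small $d_x$ appears more than $k$ times. Give most items weight $1$ and a few items a random weight $w$. The probability that the sampler outputs such an item is typically a polynomial of degree at most $k$ in $x=w/(1+w)$. The correct probability is nearly proportional to $x/(1-x)$. A finite difference of order $k+1$ annihilates the first function and leaves at least $e^{-Ck}$ of the second. A perfect sampler must repair this discrepancy on the runs where it reads more comparisons. The proof is in Appendix D.

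Theorems 4 to 6 give the following rates.

**Corollary 7.** Under Assumption 2:

1. $T^*(U,1)=n\exp(-\Theta(\sqrt{\log n}))$.
2. For fixed $\delta>0$ and $m\ge n^\delta$, $T^*(U,m)=\Theta(m+n\log n)$, with constants depending on $\phi$ and $\delta$.
3. For every $Q$ and $m\ge n\log n$, $\ 4m/(n\lambda)\le T^*(Q,m)\le Cm\log n/(n\lambda)$.

## 5. Discussion

For uniform pairs, accuracy is governed by the largest number of times that a single item has been compared. The best error is exponentially small in this number. In particular, any fixed accuracy needs only $n^{1-\Omega(1)}$ comparisons.

The dependence on $n$ comes entirely from passivity. If the sampler may choose one item of each pair, the other being uniform, Proposition 3 gives perfect samples at constant expected cost.

Theorem 4 extends in two directions. If $Q\ge c_0U$, the stream can be thinned to the uniform design at the price of a factor $1/c_0$. For fixed $\beta>0$, Lemma 8 raises the bias of the acceptance coin to the power $\beta$. This yields perfect samples from the tempered law proportional to $e^{\beta\theta}$, with constants that also depend on $\beta$.

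The results have the following limits. We count comparisons and make no claim about computing time. The constants are large functions of $\phi$, and those in the upper and lower exponents differ. For designs that omit some pairs, Assumption 2 is stronger than the edgewise assumption of Fotakis et al. Theorem 6 holds under either assumption, but Theorem 5 needs ours.

## 6. Conclusion

We determined the minimax cost of perfect and approximate sampling from uniformly random comparisons with bounded weights, up to constants in the exponents. One perfect sample costs $o(n)$ comparisons, and many samples cost a constant each. The constant in front of $\sqrt{\log n}$ remains open. So do the logarithmic gap in Corollary 7(3) and the cost of a few samples on a general design.

## Appendix A. Proof of Proposition 3

Auxiliary notation is local to each appendix. Here $\|\cdot\|$ is the supremum norm.

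### A.1 Simulable functions

Call a nonnegative variable $L$ *light* if $\mathbb P(L>t)\le Ce^{-ct}$, uniformly over $n$, $\theta\in\Theta_n$ and the items involved. We repeatedly use the following fact.

**(Sums.)** Suppose that a procedure has a light number $N$ of stages, and that the cost of each stage is light conditionally on the past. Then its total cost is light.

Indeed, choose $a>0$ such that each stage cost $L_i$ satisfies $\mathbb E[e^{aL_i}\mid\text{past}]\le e$. The total exceeds $t$ with probability at most $\mathbb P(N>at/2)+e^{-at/2}$.

The *lifetime* of a handle is the number of operations from its draw to the last flip through it. A procedure that takes handles as arguments is *fast* if:

- its cost is light; and
- the lifetime of each handle that it draws is light, conditionally on the past and on the item drawn.

A function $f$ of finitely many items, which may depend on $\theta$, is *simulable* if a fast procedure that does not know $\theta$ returns an unbiased estimate of it bounded by a constant. Calls use fresh operations, so they are independent given their arguments. Constants and $q$ are simulable.

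We use the following theorem of Nacu and Peres (2005, Theorem 2).

> If $g:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, there is an algorithm that turns i.i.d. coins of unknown bias $s\in I$ into one coin of bias $g(s)$. The number $N$ of coins used has an exponential tail.

The tail is uniform over $I$. This follows by compactness from $\mathbb P_{s'}(N>t)\le\max\{\frac{s'}s,\frac{1-s'}{1-s}\}^t\,\mathbb P_s(N>t)$.

**Lemma 8.**

(a) Sums and products of simulable functions are simulable. If $f(\cdot,y)$ is simulable, so is $\mathbb E_yf(\cdot,y)$.

(b) Let $f$ be simulable with values in a fixed compact interval $I$, and let $g$ be a fixed real analytic function on $I$. If $g(I)\subset(0,1)$, a fast procedure returns a coin of bias $g\circ f$. In general, $g\circ f$ is simulable with any prescribed bound larger than $\max_I|g|$.

*Proof.* (a) Add or multiply independent estimates. For the average, draw $y$ and estimate $f(\cdot,y)$. The lifetime of the new handle is at most the cost of that call.

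(b) Let the estimate $\hat f$ be bounded by $B$, with $I\subset[-B,B]$. A coin with conditional bias $\frac12+\hat f/(4B)$ has bias $\frac12+f/(4B)\in[\frac14,\frac34]$. Apply the Nacu–Peres algorithm to independent copies of this coin. The cost is light by (Sums), and all handles are drawn inside fast calls. The last claim follows by an affine change of $g$. ∎

### A.2 A simulable approximation of the scores

Set
$$\kappa_0=\sigma'(2b)/2,\qquad \eta=\kappa_0/64,\qquad F(\vartheta)(x)=\mathbb E_y\,\sigma(\vartheta(x)-\vartheta(y)),$$
so that $q=F(\theta)$.

**Lemma 9.** There is a simulable function $\theta^\circ$ with mean zero, $\operatorname{osc}\theta^\circ\le2b$ and $\operatorname{osc}(\theta-\theta^\circ)\le\eta/16$.

*Proof.* Define $\theta_0=0$, $\theta_{t+1}=\theta_t+q-F(\theta_t)$ and $g_t=\theta-\theta_t$. Both $q$ and $F(\theta_t)$ have mean $1/2$, so $\theta_t$ has mean zero.

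Suppose that $\operatorname{osc}g_t\le b$, which holds for $t=0$. Then $\operatorname{osc}\theta_t\le2b$. By the mean value theorem, there are numbers $\bar\kappa(x,y)\in[2\kappa_0,1/4]$ such that
$$g_{t+1}(x)=g_t(x)-\mathbb E_y\big[\bar\kappa(x,y)(g_t(x)-g_t(y))\big].$$
The right-hand side equals the constant $2\kappa_0\mathbb E_yg_t(y)$ plus a nonnegative combination of values of $g_t$ with total weight $1-2\kappa_0$. Therefore $\operatorname{osc}g_{t+1}\le(1-2\kappa_0)\operatorname{osc}g_t$.

Take $\theta^\circ=\theta_t$ for the first $t$ with $(1-2\kappa_0)^tb\le\eta/16$. This $t$ depends only on $\phi$, so $\theta^\circ$ is simulable by repeated use of Lemma 8. ∎

Note that $\theta^\circ$ is a deterministic function of $\theta$. Its accuracy is certain, although we can access it only through unbiased estimates.

### A.3 Removing the remaining error

Define
$$u(x)=\frac{e^{\theta(x)-\theta^\circ(x)}}{\mathbb E_ye^{\theta(y)-\theta^\circ(y)}}-1 .$$
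Then $u$ has mean zero, $\|u\|\le\eta/8$, and $e^\theta\propto e^{\theta^\circ}(1+u)$.

**Lemma 10.** The function $u$ is simulable.

*Proof.* **A fixed-point equation.** Let $P(x,y)=\sigma(\theta^\circ(x)-\theta^\circ(y))$ and $\kappa=P(1-P)\in[2\kappa_0,1/4]$. For a function $f$ on $[n]$, put
$$A_f(x,y)=P(x,y)f(x)+(1-P(x,y))f(y).$$
Then
$$\sigma(\theta(x)-\theta(y))=\frac{P\,(1+u(x))}{1+A_u}=P+\kappa\,\frac{u(x)-u(y)}{1+A_u}.$$
Averaging over $y$ shows that the simulable function $r=q-F(\theta^\circ)$ satisfies $r=Ju+\mathcal N(u)$, where
$$Jf(x)=\mathbb E_y\big[\kappa\,(f(x)-f(y))\big],\qquad \mathcal N(f)(x)=\mathbb E_y\Big[\kappa\,(f(x)-f(y))\sum_{j\ge1}(-A_f)^j\Big].$$
On the ball $\|f\|\le\eta$ we have $\|\mathcal N(f)\|\le\|f\|^2$. On the same ball, $\mathcal N$ is Lipschitz with constant at most $\frac12\sum_{j\ge1}(j+1)\eta^j\le2\eta$.

To invert $J$, consider the following walk. At an item $x$, stop with probability $\kappa_0$. Otherwise draw $y$, move to $y$ with probability $(\kappa(x,y)-\kappa_0)/(1-\kappa_0)$, and repeat. Lemma 8(b) provides a fast coin for the move.

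Let $Z$ be the final item and $Gf(x)=\kappa_0^{-1}\mathbb E[f(Z)\mid\text{start at }x]$. Clearly $\|Gf\|\le\|f\|/\kappa_0$. Conditioning on the first step gives
$$J(Gf)+\kappa_0\,\mathbb E_y Gf(y)=f.$$
So $G$ is the inverse of the matrix $J+\kappa_0\mathbb E_y$. Since $u$ has mean zero, $GJu=u$, and
$$u=Gr-G\mathcal N(u).\tag{2}$$
The Lipschitz constant of $G\mathcal N$ on the ball is at most $2\eta/\kappa_0<1$. Hence $u$ is the only solution of (2) in the ball.

**The estimator.** The function $Gr$ is simulable: run the walk, estimate $r(Z)$, and divide by $\kappa_0$. The walk is memoryless, so the remaining cost after any of its draws is light. This bounds the lifetimes.

By (2), $\|Gr\|\le\|u\|+\|u\|^2/\kappa_0\le\eta/4$. Lemma 8(b), applied to the identity on $[-\eta/4,\eta/4]$, therefore gives a fast unbiased estimate $\hat S$ of $Gr$ with $|\hat S|\le\eta/2$. Define $\hat U(x)$ recursively.

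1. Compute $\hat S(x)$. With probability $7/8$, return it.
2. Otherwise run the walk from $x$ to $Z$, draw $y$, and then pick $j\ge1$ with probability $2^{-j}$.
3. Toss a coin $\xi\in\{0,1\}$ of bias $\kappa(Z,y)$. For each $i\le j$, toss a coin of bias $P(Z,y)$, and set $z_i=Z$ on heads and $z_i=y$ on tails.
4. Using $j+2$ independent recursive calls, return
$$\hat S(x)-\frac8{\kappa_0}\,2^j\,\xi\,\big(\hat U(Z)-\hat U(y)\big)\prod_{i=1}^j\big(-\hat U(z_i)\big).$$

**Cost.** The recursion tree is a Galton–Watson tree whose offspring number is light and has mean $(2+2)/8=1/2$. Its size is light, by a Chernoff bound for its exploration walk. The nonrecursive work at each node is conditionally light, so the total cost is light by (Sums).

A handle drawn in step 2 lives for at most the rest of the walk, step 3, and $j+2$ recursive calls. This is again conditionally light. All other handles are drawn inside fast calls. Hence $\hat U$ is fast.

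**Mean.** By induction on the almost surely finite recursion tree,
$$|\hat U|\le\frac\eta2+\frac8{\kappa_0}\,2\eta\,(2\eta)^j\le\frac\eta2+\frac{32\eta^2}{\kappa_0}=\eta .$$
Thus $\bar u(x)=\mathbb E\hat U(x)$ lies in the ball. By independence of the recursive calls, $\bar u=Gr-G\mathcal N(\bar u)$. Uniqueness gives $\bar u=u$. ∎

### A.4 The rejection step

By Lemmas 8 to 10, there is a fast coin of bias
$$a(x)=\frac{e^{\theta^\circ(x)}(1+u(x))}{4\phi^2}\in\Big[\frac1{8\phi^4},\frac12\Big],$$
and $a(x)\propto e^{\theta(x)}$. Draw $x$, accept it with this coin, and repeat until acceptance. The output has law $p_\theta$. The number of proposals is light, and the handle of a proposal is flipped only during its own test. So the whole procedure is fast, and $L$ is light.

If operation number $l$ is a draw, let $L_l$ be the lifetime of its handle. The count $K_v$ is at most the largest value of $l+L_l$ over draws that return $v$, and is zero if there is no such draw. Each draw returns $v$ with conditional probability $1/n$. For a small constant $s>0$, it follows that
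$$\mathbb E[e^{sK_v}-1]\le\sum_{l\ge1}\mathbb P(L\ge l)\cdot\frac1n\cdot Ce^{sl}\le\frac Cn.\qquad ∎$$

## Appendix B. Proof of Theorem 4

### B.1 Exactness

The owners are i.i.d. and uniform. Given the owners, the recorded bits are independent, and a bit owned by $v$ has mean
$$\frac1n\sum_{y\ne v}\sigma(\theta(v)-\theta(y))+\frac1{2n}=q(v).$$
So the infinite queues are independent Bernoulli$(q(v))$ sequences, independent of the owners.

The order in which the items become ready depends only on the owners. By symmetry it is a uniform permutation. The draws of Algorithm 1 are therefore i.i.d., uniform, and independent of the queues. This reproduces the win-rate model exactly, and the $m$ outputs are i.i.d. with law $p_\theta$.

### B.2 Occupancy bounds

Let $W(d,k)$ be the first time at which $d$ items own at least $k$ comparisons each. Put $d_0=\lceil\sqrt n/2\rceil$ and $t_k=2ek\,n^{1-1/(2k)}$.

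**Lemma 11.**

(a) $\mathbb P(W(d_0,k)>t_k)\le2e^{-\sqrt n/8}$ and $\mathbb EW(d_0,k)\le Ct_k$.

(b) For integers $t\ge2nk$, $\mathbb P(W(n,k)>t)\le ne^{-t/(8n)}$. There is a variable $W^*$ with $\|W^*\|_{L^2}\le Cn\log n$ such that $W(n,k)\le2nk+W^*$ for all $k$.

*Proof.* (a) Read a Poisson number of comparisons with mean $t_k/2$. The counts of the items are independent Poisson variables with mean $\nu=ekn^{-1/(2k)}$.

If $\nu\le k$, a count reaches $k$ with probability at least $e^{-\nu}\nu^k/k!\ge(\nu/(ek))^k=n^{-1/2}$. If $\nu>k$, this probability is at least $1/2$. By Chernoff's bound, fewer than $d_0$ counts reach $k$ with probability at most $e^{-\sqrt n/8}$.

The number of comparisons read exceeds $t_k$ with probability at most $e^{-t_k/6}\le e^{-\sqrt n/8}$. The bound on the mean follows by considering independent blocks of length $\lceil t_k\rceil$.

(b) At time $t$, some item owns fewer than $t/(2n)$ comparisons with probability at most $ne^{-t/(8n)}$. Let $W^*-1$ be the last time at which this happens. Summing over times gives $\mathbb P(W^*>t)\le16n^2e^{-t/(8n)}$, and the claims follow. ∎

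### B.3 Cost of perfect sampling

Let $D$ be the number of distinct items drawn during the $m$ runs. Let $K$ be the largest total number of flips of one item. If $K\le k$, then $\tau\le W(D,k)$. In all cases,
$$\tau\le W(n,\max(k,K))\le2n(k+K)+W^*.$$
The runs are independent, so Proposition 3 gives $\mathbb P(K>t)\le n\exp(Cm/n-ct)$. Hence $\|K\|_{L^2}\le C(m/n+\log n)$.

Choose $k=\lceil A\ell\rceil$, with $A$ a constant large enough that $\mathbb P(L>k)\le e^{-3\ell}$. Since $k\le C\log n$,
$$\|\tau\|_{L^2}\le C(m+n\log n).\tag{3}$$

If $m>n^{1/8}$, then $\ell\ge\frac18\log n$, and (3) proves the claim.

Suppose that $m\le n^{1/8}$. Let $\mathcal G$ be the event that every run costs at most $k$ and that no item is drawn twice. On $\mathcal G$ we have $K\le k$ and $D\le mk\le d_0$. Since $\log m\le\ell\le\frac14\log n$ and $n$ is large,
$$\mathbb P(\mathcal G^c)\le me^{-3\ell}+\frac{(mk)^2}n\le2e^{-2\ell}.$$
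Lemma 11(a), the Cauchy–Schwarz inequality and (3) give
$$\mathbb E\tau\le Ct_k+Cn(\log n)e^{-\ell}.$$
Finally, $\ell^2\ge\log n$ implies $(\log n)e^{-\ell}\le C\ell e^{-\ell/2}\le C\ell n^{-1/(2\ell)}$. Both terms are thus at most $C\ell n^{1-c/\ell}$.

### B.4 Cost of approximate sampling

Take $m=1$ and $k=\lceil A\log(1/\varepsilon)\rceil$, with a constant $A\ge3$ large enough that $\mathbb P(L>k)\le\varepsilon/2$. Stop WRRS after $T$ comparisons, and output an arbitrary item if it has not finished. The total variation error is at most
$$\mathbb P(\tau>T)\le\frac\varepsilon2+\mathbb P\big(W(\min(k,n),k)>T\big).$$

If $k\le\log n$, then $k\le d_0$ and $\varepsilon\ge1/n$. By Lemma 11(a), $T=\lceil t_k\rceil$ suffices.

If $k>\log n$, take $T=16nk\le Ct_k$. By Lemma 11(b), the last probability is at most $ne^{-2k}\le e^{-k}\le\varepsilon/2$. ∎

## Appendix C. Proof of Theorem 5

Write $p=p_\theta$ and let $\mu$ be the uniform distribution. Distributions are row vectors. We have $1/(\phi n)\le p(x)\le\phi/n$.

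### C.1 The walk

Consider the continuous-time chain that jumps from $x$ to $y$ at rate $Q(x,y)\sigma(\theta(y)-\theta(x))$. It is reversible for $p$. Its Dirichlet form satisfies
$$\sum_{\{x,y\}}Q(x,y)\frac{p(x)p(y)}{p(x)+p(y)}(f(x)-f(y))^2\ge\frac{\lambda}{2\phi n}\sum_x(f(x)-\mu f)^2\ge\frac\lambda{2\phi^2}\operatorname{Var}_pf .$$
Let $H$ be its transition matrix at time $t=10\phi^2\lambda^{-1}\log n$. The spectral gap bound gives
$$\Big|\frac{H(x,y)}{p(y)}-1\Big|\le\frac{e^{-\lambda t/(2\phi^2)}}{\min p}\le\phi n^{-4}.$$
So the matrix $\Delta(x,y)=H(x,y)-(\mu H)(y)$ has entries of absolute value at most $n^{-3}/4$.

One step of $H$ can be simulated by reading a Poisson$(t)$ number of fresh comparisons and moving to the winner whenever the current item loses.

### C.2 The correction

Two independent steps of $H$, from $x$ and from $\mu$, give an unbiased estimate of $\Delta(x,y)$ in $[-1,1]$. They thus give a coin of bias $(1+\Delta(x,y))/2$.

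By the Nacu–Peres theorem, the map $(1+z)/2\mapsto(1+2z)/2$ on $|z|\le1/4$ has a factory whose mean number of inputs is at most an absolute constant. Nest it $i=\lceil\log_2n^3\rceil$ times, and return $\pm2^{-i}$ according to the final coin. This gives an unbiased estimate $\hat\Delta(x,y)$ with $|\hat\Delta|\le n^{-3}$. By Wald's identity it uses at most $n^B$ steps of $H$ on average, for an absolute integer constant $B$.

Set $j_0=B+3$, $\delta=n^{-j_0}$, $\tilde p=\mu H^{j_0}$ and $g=\mu H-\mu$. The matrices $H$ and $\Delta$ agree on row vectors of sum zero, and $H$ preserves that subspace. Hence
$$p-\tilde p=\sum_{j\ge j_0}gH^j=\sum_{j\ge j_0}g\Delta^j .$$

To estimate coordinate $v$ of this vector, pick $j\ge j_0$ with probability $2^{-(j-j_0+1)}$. Pick independent uniform items $x_0,\dots,x_{j-1}$, set $x_j=v$, and return
$$2^{j-j_0+1}\,n^j\,\hat g(x_0)\prod_{l=1}^j\hat\Delta(x_{l-1},x_l).$$
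Here $\hat g(x_0)\in[-1,1]$ is an unbiased estimate of $g(x_0)$ from one step of $H$, and all the estimates are independent given the items. The result is unbiased and bounded by $2n^{-2j_0}=2\delta^2$.

Define $r=\tilde p+(p-\tilde p)/\delta$. It sums to one, and $r(v)\ge p(v)-4\delta\ge1/(2\phi n)$. So $r$ is a distribution, and
$$p=(1-\delta)\tilde p+\delta r .\tag{4}$$
The indicator that a draw from $\tilde p$ equals $v$, plus the previous estimate divided by $\delta$, is an unbiased estimate $\hat r(v)\in[-1,2]$ of $r(v)$. From $(2-\hat r(v))/4$ we obtain a coin of bias $\frac12(1-r(v)/2)$.

Huber (2016) gives a factory for $s\mapsto2s$, valid when $2s\le1-\epsilon$, that uses $O(1/\epsilon)$ inputs on average. Apply it with $\epsilon=1/(4\phi n)$ and complement the output. This yields a coin of bias $r(v)/2$.

Rejection sampling with a uniform proposal and this coin produces a draw from $r$ after $2n$ proposals on average. In total, a draw from $r$ costs at most $Cn^{B+2}t$ comparisons on average.

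### C.3 Total cost

For each output, draw from $r$ with probability $\delta$ and from $\tilde p$ otherwise. This is exact by (4). The draws from $r$ use fresh comparisons, at an expected total cost of at most $m\delta\,Cn^{B+2}t=Cmt/n$.

The draws from $\tilde p$ are the endpoints of at most $m$ walks of duration $t'=j_0t$ started from $\mu$. These walks share one stream. Assign each comparison to a random owner, now keeping the identity of the opponent. A walk at $x$ waits an exponential time of rate $d_x$, takes the next unused comparison owned by $x$, and moves to its winner. No comparison is used twice, so the walks are independent and have the correct law.

Let $\Lambda_x$ be the total time that the walks spend at $x$. One walk contributes at most $t'$. Since $\mu\le\phi p$ and $p$ is stationary, its mean contribution is at most $\phi^2t'/n$. Hence $\mathbb Ee^{\Lambda_x/t'}\le e^{2\phi^2m/n}$.

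The number of comparisons requested at $x$ is $\Pi_x(\Lambda_x)$, where $\Pi_x$ is a Poisson process of rate $d_x$. Let $s$ be an integer. If $16s$ comparisons do not suffice, then one of the following events occurs for some $x$.

- $\Lambda_x>s$. This has probability at most $e^{2\phi^2m/n-s/t'}$.
- $\Pi_x(s)>2d_xs$. This has probability at most $e^{-d_xs/3}$.
- The item $x$ owns fewer than $2d_xs$ of the first $16s$ comparisons. The mean is $8d_xs$, so this has probability at most $e^{-d_xs}$.

By (1), $d_x\ge3/t'$. The total probability is therefore at most $3n\,e^{2\phi^2m/n-s/t'}$. Summing this tail bounds the expected cost by $Ct'(m/n+\log n)$. ∎

## Appendix D. Proof of Theorem 6

### D.1 The linear term

Let $f$ be a unit eigenvector of the Laplacian for $\lambda$. It has sum zero. Compare $\theta=0$ with $\theta'=\epsilon f$, which lies in $\Theta_n$ for small $\epsilon$. The Kullback–Leibler divergence of one comparison is
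$$\sum_{\{x,y\}}Q(x,y)\log\cosh\frac{\epsilon(f(x)-f(y))}2\le\frac{\epsilon^2\lambda}8 .$$
If $\mathbb E_0\tau<\infty$, Wald's identity and data processing give
$$\frac{\epsilon^2\lambda}8\,\mathbb E_0\tau\ge m\,\mathrm{KL}(p_0\|p_{\theta'})=m\log\mathbb E_ye^{\epsilon f(y)}=m\Big(\frac{\epsilon^2}{2n}+O(\epsilon^3)\Big).$$
Letting $\epsilon\to0$ yields $\mathbb E_0\tau\ge4m/(n\lambda)$. This is at least $m$ by (1).

### D.2 A prior with vanishing moments

Fix an integer $k\ge1$. Since $\sum_xd_x=2$, the set $V_0=\{x:d_x\le4/n\}$ contains at least $n/2$ items. Define
$$\alpha=\frac{\phi-1}{2(\phi+1)},\qquad h=\frac\alpha{k+1},\qquad\beta=\frac1{2\phi}\Big(\frac\alpha{2e}\Big)^{k+1},\qquad\zeta=\frac\beta{16k\phi^{2k}} .$$

Mark each item of $V_0$ independently with probability $\zeta$.

- An unmarked item $v$ has $x_v=1/2$ and sign $s_v=0$.
- A marked item draws an independent $J_v\sim\mathrm{Bin}(k+1,1/2)$, and has $x_v=\frac12+hJ_v$ and $s_v=(-1)^{k+1-J_v}$.

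The weight of $v$ is $w_v=e^{\theta(v)}=\omega(x_v)$, where $\omega(x)=x/(1-x)$. All weights lie in $[1,\phi]$, so $\theta\in\Theta_n$. The item $v$ beats an unmarked item with probability $x_v$.

For $v\in V_0$ and a smooth function $g$, the integral formula for finite differences gives
$$\mathbb E[s_vg(x_v)]=\zeta\,(h/2)^{k+1}\,\mathbb E\,g^{(k+1)}(\xi),\tag{5}$$
where $\xi-\frac12$ is a sum of $k+1$ independent uniform variables on $[0,h]$. In particular, (5) vanishes for polynomials of degree at most $k$.

On $[\frac12,1)$ we have $\omega^{(k+1)}\ge(k+1)!\,2^{k+2}$. Together with $(k+1)!\ge((k+1)/e)^{k+1}$, this gives
$$\gamma:=\mathbb E[s_vw_v]\ge\zeta\,(\alpha/e)^{k+1}.$$
Put $\rho=(n-2)/(n-1+\phi)\ge1/2$ and $\gamma'=\gamma\rho^{k+1}/(2\phi)$. For a constant $C_1\ge1$ and large $n$,
$$\gamma'\ge\zeta\beta\ge e^{-C_1k},\qquad\text{and}\qquad\gamma'\ge\frac\gamma{4\phi}\ \text{ if }k\le\log n .\tag{6}$$

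**Lemma 12.** Let $M=\sum_vs_vp_\theta(v)$. Then $\mathbb EM\ge\gamma'$ and $\mathbb EM^2\le\gamma^2+\phi^2/n$.

*Proof.* Fix $v\in V_0$ and condition on the other items. With $Z=\sum_{y\ne v}w_y\ge n-1$, we have $p_\theta(v)=g(x_v)$ for $g(x)=x/(Z-(Z-1)x)$. On $[\frac12,\frac12+\alpha]$,
$$g^{(k+1)}(x)=\omega^{(k+1)}(x)\,\frac{Z(Z-1)^k}{(Z+\omega(x))^{k+2}}\ge\omega^{(k+1)}(x)\,\frac{\rho^{k+1}}{\phi n}.$$
Apply (5) and sum over $V_0$ to get the first bound.

For the second bound, $|M|\le n^{-1}|\sum_{v\in V_0}s_vw_v|$. The summands are independent, have mean $\gamma$, and are bounded by $\phi$. ∎

**Lemma 13.** Let $c_1=e^{-C_1}/(16e)$ and $T\le c_1kn^{1-1/k}$. Suppose that a randomized rule reads $T$ comparisons and returns numbers $N_v\ge0$ with $\sum_vN_v\le m$. Then $\mathbb E\sum_vs_vN_v\le m\gamma'/2$.

*Proof.* The list of compared pairs is independent of the prior. Some item of $V_0$ appears in it more than $k$ times with probability at most
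$$n\Big(\frac{4eT}{kn}\Big)^k\le(4ec_1)^k\le\frac{\gamma'}4 .$$
This event contributes at most $m\gamma'/4$. Now condition on a list for which it does not occur, and fix $v\in V_0$.

Suppose that no opponent of $v$ is marked. Given the marks and weights of the other items, the probability of any sequence of outcomes is a polynomial in $x_v$ of degree at most $k$. So is the conditional mean of $N_v$. By (5), this case contributes zero to $\mathbb E[s_vN_v]$.

In the remaining case, $s_v\ne0$ requires that $v$ and one of its at most $k$ opponents $y\in V_0$ are both marked. Resetting $w_v$ and $w_y$ to $1$ affects at most $2k$ comparisons. It changes the probability of each outcome by a factor of at most $\phi$, because $\log\sigma$ is 1-Lipschitz. Thus
$$\mathbb E[N_v\mathbf 1\{v,y\text{ marked}\}]\le\zeta^2\phi^{2k}\,\mathbb E[N_v\mid v,y\text{ unmarked}]\le4\zeta^2\phi^{2k}\,\mathbb EN_v .$$
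Summing over $y$ and $v$ gives at most $4k\zeta^2\phi^{2k}m=m\zeta\beta/4\le m\gamma'/4$. ∎

### D.3 Approximate samplers

Suppose that an $\varepsilon$-sampler with output $X$ has budget at most $c_1kn^{1-1/k}$. Lemmas 12 and 13, with $N_v=\mathbf 1\{X=v\}$, give
$$2\varepsilon\ge\mathbb E[M-s_X]\ge\frac{\gamma'}2\ge\frac{e^{-C_1k}}2 .$$
For small $\varepsilon$, this fails at $k=\lfloor\log(1/\varepsilon)/(2C_1)\rfloor\ge1$. Hence $T_\varepsilon(Q)>c_1kn^{1-1/k}$ for this $k$, which is the claimed bound.

### D.4 Perfect samplers

Take $k=\lfloor\ell/(2C_1)\rfloor$. For large $n$, it satisfies $\ell/(4C_1)\le k\le\log n$. Let $T=\lfloor c_1kn^{1-1/k}\rfloor$ and $m'=\min(m,n)$.

For a perfect $m$-sampler, put $Y=\sum_{i\le m}s_{X_i}$. Given the marks and weights, the summands are i.i.d. with mean $M$ and are bounded by $1$. By Lemma 12,
$$\mathbb EY\ge m\gamma',\qquad\mathbb EY^2\le m+m^2\,\mathbb EM^2\le m^2\Big(\gamma^2+\frac{2\phi^2}{m'}\Big).$$

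Apply Lemma 13 with $N_v=\mathbf 1\{\tau\le T\}\,\#\{i:X_i=v\}$. It gives $\mathbb E[Y\mathbf 1\{\tau\le T\}]\le m\gamma'/2$, and therefore $\mathbb E[Y\mathbf 1\{\tau>T\}]\ge m\gamma'/2$. By the Cauchy–Schwarz inequality and (6),
$$\mathbb P(\tau>T)\ge\frac{\gamma'^2}{4(\gamma^2+2\phi^2/m')}\ge c\min\{1,m'e^{-2C_1k}\}\ge c\min\{1,m'e^{-\ell}\}\ge c\,n^{-1/\ell}.$$
In the last step, either $\ell=\log m'$, or $\ell=\sqrt{\log n}$ and $e^{-\ell}=n^{-1/\ell}$.

The worst-case cost is at least the average cost under the prior. Hence
$$\sup_{\theta\in\Theta_n}\mathbb E_\theta\tau\ge(T+1)\,\mathbb P(\tau>T)\ge c\,k\,n^{1-1/k-1/\ell}\ge c\,\ell\,n^{1-C/\ell}.\qquad ∎$$
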